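# When Is a Well-Founded Semantics for Atomic FOL-Programs with Constraints Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An FOL-program joins a first-order theory with nonmonotonic rules that share some of its predicates. Bi, You and Feng sought a well-founded semantics for all such programs, in order to lift an earlier restriction to theories that split into Horn rules and constraints. We determine what lifting it costs when the theory is fixed and the input consists of ground rules with atomic bodies and ground negative constraints. Call a semantics *admissible* if it is sound for well-supported answer sets, detects inconsistent facts, ignores the syntax of the theory, and falsifies basic unfounded sets of clausal theories. We define an admissible well-founded semantics that, over every theory, is polynomial-time Turing reducible to every other admissible semantics. For constant-free theories closed under disjoint unions, and assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, a tractable admissible semantics exists exactly when satisfiability of facts is tractable and the theory amounts, on the shared predicates, to finitely many Datalog rules plus constraints. For $\mathcal{ALCI}$ TBoxes we prove a decidable trichotomy without complexity assumptions: the cheapest admissible semantics is polynomial, NP-equivalent, or $\Sigma_2^p$-equivalent.

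## 1 Introduction

Tight integrations of rules and ontologies let each component use the conclusions of the other. Bi et al. (2014a) study them under the name *FOL-programs*. These are pairs $KB=(L,\Pi)$ of a first-order theory and a rule base. Predicates in a chosen set $\Omega$ are shared and subject to closed world reasoning, while the other predicates of $L$ stay open.

The well-founded semantics of normal programs is useful because it approximates answer sets in polynomial time. Lukasiewicz (2010) carried it over to theories that can be converted into tuple generating dependencies and constraints. Bi et al. set out to remove this restriction and to support open and closed predicates together. Their intended application, propagation in answer set computation, raises two questions.

- Over which theories can a well-founded semantics be tractable?
- Does the answer depend on how the semantics is defined?

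For example, let $L$ consist of the description logic (DL) axioms
$$Vulnerable\sqsubseteq AtRisk,\qquad \exists uses.AtRisk\sqsubseteq AtRisk,\qquad AtRisk\sqcap Public\sqsubseteq Alert .$$
Suppose that rules choose which components use which, and constraints exclude some pairs of choices. Entailment from facts under $L$ is just reachability. If all predicates are shared, the semantics of this paper is computable in polynomial time. If $AtRisk$ is left open, every semantics that meets four basic requirements is NP-hard.

We call a semantics meeting those requirements *admissible* (Definition 4). In all complexity results, $L$ and $\Omega$ are fixed. The input is a ground rule base whose bodies consist of atoms and their default negations, together with ground negative constraints. We prove the following.

1. There is an admissible well-founded semantics that, over every theory, reduces in polynomial time to every other admissible semantics (Theorem 2). The cost of admissible reasoning is thus a property of the theory.
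2. Let $L$ be constant-free and closed under disjoint unions, and assume $\mathrm{FPT}\ne\mathrm W[1]$. This cost is polynomial exactly when satisfiability of facts is polynomial and $L$ is given on $\Omega$ by finitely many Datalog rules over $\Omega$ plus constraints (Theorem 3). So a restriction of the kind that Bi et al. wished to remove is necessary for tractability.
3. For every $\mathcal{ALCI}$ TBox and every $\Omega$, the cost is polynomial, NP-equivalent or $\Sigma_2^p$-equivalent, and the case can be decided (Theorem 4).

Section 2 fixes notation and Section 3 defines the semantics. Sections 4, 5 and 6 prove the three results. Sections 7 and 8 discuss related work and open questions.

## 2 Language and Notation

We follow Bi et al. (2014a). A program comes with finite nonempty sets of predicates and constants, and the *Herbrand base* $HB$ consists of all ground atoms over them. Atoms whose predicates lie in $\Omega$ are *shared*. The other atoms of $HB$ are *ordinary*, and their predicates do not occur in $L$. Distinct constants denote distinct objects.

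An *FOL-program* is a pair $(L,\Pi)$, where $L$ is a first-order theory and $\Pi$ is a finite set of ground rules
$$H\leftarrow A_1,\dots,A_m,\ not\ B_1,\dots,not\ B_n .$$
Here $H\in HB$, and each $A_i$ and $B_j$ is an ordinary atom or a sentence without ordinary predicates. We write $head(r)$, $body(r)$, $pos(r)=\{A_1,\dots,A_m\}$ and $neg(r)=\{B_1,\dots,B_n\}$. The program is *atomic* if all $A_i,B_j$ are in $HB$. Its *facts* are the heads of rules with empty bodies.

An *interpretation* is a set $J\subseteq HB$. Let $\delta(J)$ consist of the shared atoms in $J$ and the negations of the shared atoms outside $J$. We call $J$ *$L$-consistent* if $L\cup\delta(J)$ is satisfiable. For an ordinary atom $A$, $J\models_L A$ means $A\in J$. For other formulas it means $L\cup\delta(J)\models A$. Further, $J\models_L not\ B$ means $J\not\models_L B$. If $J$ is $L$-consistent and $A\in HB$, then $J\models_L A$ iff $A\in J$. A *model* is an $L$-consistent interpretation that satisfies all rules.

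**Definition 1 (Shen and Wang 2011).** For a model $J$, let $E_0=\emptyset$,
$$E_{i+1}=\{head(r)\mid r\in\Pi,\ K\models_L body(r)\text{ for all }K\text{ with }E_i\subseteq K\subseteq J\},$$
and $E_J=\bigcup_iE_i$. Then $J$ is a (well-supported) *answer set* if every atom of $J\setminus E_J$ follows from $L$, the shared atoms of $E_J$, and the negations of the shared atoms outside $J$.

Equivalently, $J$ is the only $L$-consistent interpretation between $E_J$ and $J$. We use this form throughout.

For a set $U$ of atoms, put $\neg.U=\{\neg A\mid A\in U\}$, and let $Lit=HB\cup\neg.HB$. For $I\subseteq Lit$, $I^+$ and $I^-$ are the sets of atoms that occur positively and negatively in $I$. We call $I$ *inconsistent* if they meet.

A *constraint* is a sentence $\neg(A_1\wedge\dots\wedge A_m)$ with $m\geq1$ shared ground atoms. If $J$ satisfies a set of constraints, so does every subset of $J$.

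## 3 Well-Founded Semantics

Bi et al. call $U$ unfounded only if no consistent set of literals extending $I\cup\neg.U$ entails an atom of $U$ under $L$. As printed, this definition cannot serve our purpose.

**Example 1.** Let $L=\{\forall x\,A(x)\supset B(x)\}$ and $\Pi=\{A(a)\leftarrow\}$, with both predicates shared. Once $B(a)\in I$, the set $I\cup\{\neg B(a)\}$ has no consistent extension. So $\{B(a)\}$ is vacuously unfounded in their sense, and their least fixpoint is inconsistent. Yet $\{A(a),B(a)\}$ is an answer set.

We keep the form of their operator and change its ingredients. For $I\subseteq Lit$ let
$$Ext(I)=\{J\mid J\text{ is }L\text{-consistent},\ I^+\subseteq J,\ I^-\cap J=\emptyset\}.$$

**Definition 2 (Unfounded set).** A set $U\subseteq HB$ is *unfounded* relative to $I$ if

- (a) $J\setminus U$ is $L$-consistent for every $J\in Ext(I)$, and
- (b) every rule $r$ with $head(r)\in U$ is *blocked*. This means that some $A\in pos(r)$ has $J\setminus U\not\models_L A$ for all $J\in Ext(I)$, or some $B\in neg(r)$ has $J\models_L B$ for all $J\in Ext(I)$.

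Condition (a) says that the theory never needs the atoms of $U$. Condition (b) says the same of the rules.

**Definition 3.** For $I\subseteq Lit$, define the following.

- $T_{KB}(I)$ consists of the atoms that lie in every $J\in Ext(I)$, and the heads of rules whose bodies are satisfied by every $J\in Ext(I)$.
- $U_{KB}(I)$ is the union of all unfounded sets relative to $I$.
- $Z_{KB}(I)$ consists of the atoms that lie in no $J\in Ext(I)$.
- $W_{KB}(I)=T_{KB}(I)\cup\neg.U_{KB}(I)\cup\neg.Z_{KB}(I)$.

All conditions quantify universally over $Ext(I)$, which shrinks as $I$ grows. Hence $W_{KB}$ is monotone. Its least fixpoint is the *well-founded semantics* $WFS(KB)$. It is the limit of the increasing sequence $I_0=\emptyset$, $I_{k+1}=W_{KB}(I_k)$. If $Ext(I)=\emptyset$, then $W_{KB}(I)=Lit$.

**Example 2.** Let $L=\{A(a)\equiv\neg B(a),\ A(a)\wedge B(a)\supset C(a)\}$ with $\Omega=\{A,B,C\}$, and let $\Pi=\{q\leftarrow C(a);\ p\leftarrow not\ q\}$. Relative to $\emptyset$, the set $\{C(a),q\}$ is unfounded, and no unfounded set contains $A(a)$ or $B(a)$. We obtain $WFS(KB)=\{\neg C(a),\neg q,p\}$.

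Although $L$ may be disjunctive, greatest unfounded sets exist along the iteration.

**Lemma 1.** *If $Ext(I_k)\ne\emptyset$, then $U_{KB}(I_k)$ is unfounded relative to $I_k$ and disjoint from $I_k^+$.*

*Proof.* Let $U$ be unfounded relative to $I_k$ and fix $J\in Ext(I_k)$. We show $U\cap I_i^+=\emptyset$ by induction on $i\le k$. If this holds for some $i<k$, then $J$ and $J\setminus U$ both lie in $Ext(I_i)$. So an atom of $I_{i+1}^+=T_{KB}(I_i)$ either lies in $J\setminus U$ or heads a rule whose body both interpretations satisfy. Such a rule is not blocked. In both cases the atom is outside $U$.

Now let $U_1,U_2$ be unfounded relative to $I_k$, and let $J\in Ext(I_k)$. By the first part, $J'=J\setminus U_2$ lies in $Ext(I_k)$. Hence $J\setminus(U_1\cup U_2)=J'\setminus U_1$ is $L$-consistent. The same equation shows that a rule blocked for $U_1$ is blocked for $U_1\cup U_2$, and the case of $U_2$ is symmetric. So unfounded sets are closed under union. ∎

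## 4 Properties and Relations

We first check the two properties that Bi et al. ask of a well-founded semantics.

**Theorem 1.** *For every FOL-program $KB$, every answer set lies in $Ext(WFS(KB))$. If $L=\emptyset$ and $\Pi$ is atomic, then $WFS(KB)$ is the well-founded model of the normal program $\Pi$.*

*Proof.* Let $J\in Ext(I)$ be an answer set. We show that $J\in Ext(W_{KB}(I))$. As $J$ is a model, it contains $T_{KB}(I)$, and it clearly avoids $Z_{KB}(I)$. Let $U$ be unfounded relative to $I$. If $E_i\cap U=\emptyset$, then a rule contributing to $E_{i+1}$ has its body satisfied by $J$ and by $J\setminus U$, so its head is outside $U$. By induction, $E_J\subseteq J\setminus U$. Since $J\setminus U$ is $L$-consistent, it equals $J$.

For the second claim, let $I$ be consistent. Then $Ext(I)$ consists of all completions of $I$. A rule is blocked iff $pos(r)$ meets $U\cup I^-$ or $neg(r)$ meets $I^+$. Its body holds throughout $Ext(I)$ iff it is true in $I$. So $W_{KB}(I)=I\cup W_\Pi(I)$, where $W_\Pi$ is the operator of Van Gelder et al. (1991). The iterates of $W_\Pi$ are increasing and consistent, so the two iterations coincide. ∎

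To obtain lower bounds that do not depend on our definition, we state requirements on an arbitrary semantics.

**Definition 4 (Admissibility).** Let $\sigma$ assign a subset of $Lit$ to every atomic FOL-program. It is *admissible* if the following hold.

- **(A1) Soundness.** Every answer set of $(L,\Pi)$ lies in $Ext(\sigma(L,\Pi))$.
- **(A2) Inconsistency.** If no $L$-consistent interpretation contains the facts of $\Pi$, then $\sigma(L,\Pi)$ is inconsistent.
- **(A3) Syntax independence.** If $L$ and $L'$ have the same consistent interpretations over $HB$, then $\sigma(L,\Pi)=\sigma(L',\Pi)$.
- **(A4) Closed world.** Let $L$ be a set of ground clauses over shared atoms, and let $U\subseteq HB$ contain no head of $\Pi$. Suppose that every clause with a positive literal from $U$ also has a negative literal from $U$, or a positive literal that is a fact. Then $\neg.U\subseteq\sigma(L,\Pi)$.

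If clauses are read as disjunctive rules, the sets in (A4) are unfounded relative to the facts in the sense of Leone et al. (1997). Requirement (A3) holds for any semantics that consults $L$ only by testing the satisfiability of sets of shared literals.

Fix $L$ and $\Omega$. *Computing $\sigma$ over $L$* is the following task: given $HB$, an atomic rule base $\Pi$ and a finite set $N$ of constraints, output $\sigma(L\cup N,\Pi)$. All reductions and hardness claims refer to polynomial-time Turing reductions. We relate this task to two decision problems, whose inputs also list the constants.

- $\mathrm{Cons}(L)$: given constraints $N$ and a set $I$ of shared literals, is $L\cup N\cup I$ satisfiable?
- $\mathrm{Gap}(L)$: given constraints $N$ and sets $F\subseteq G$ of shared atoms, is there an $L$-consistent set $J\supseteq F$ of shared atoms that satisfies $N$ and such that $J\cap G$ is not $L$-consistent? We call such a $J$ a *witness*.

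Informally, $\mathrm{Gap}$ asks whether some permitted choice of atoms from $G$ forces an atom outside $G$.

**Lemma 2.** *If $\sigma$ is admissible, then $\mathrm{Cons}(L)$ and $\mathrm{Gap}(L)$ reduce to computing $\sigma$ over $L$.*

*Proof.* For $\mathrm{Cons}$, let $\Pi$ consist of the facts $I^+$ and add $\neg.I^-$ to $N$. If the instance is negative, $\sigma$ is inconsistent by (A2). If it is positive, a minimal $(L\cup N)$-consistent interpretation containing $I^+$ is an answer set. Then $\sigma$ is consistent by (A1).

For $\mathrm{Gap}$, let $\Pi$ consist of the facts $F$ and, for each $A\in G\setminus F$, the rules
$$A\leftarrow not\ p_A,\qquad p_A\leftarrow not\ q_A,\qquad q_A\leftarrow not\ p_A,$$
where $p_A,q_A$ are new ordinary atoms. Let $U$ be the set of shared atoms outside $G$. We claim that the instance is negative iff $\neg.U\subseteq\sigma(L\cup N,\Pi)$.

Let $J$ be a witness and put $S=J\cap G$. Choose a minimal $L$-consistent $J'$ with $S\subseteq J'\subseteq J$. It meets $U$, because $S$ is not $L$-consistent. Let $O=\{q_A\mid A\in S\setminus F\}\cup\{p_A\mid A\in G\setminus S\}$. Then $J'\cup O$ is a model with $E_{J'\cup O}=S\cup O$. By minimality it is an answer set. So (A1) forbids making all of $U$ false.

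Now suppose that there is no witness. We define a clausal theory $L'$, which is used only in the analysis. For each set $K$ of shared atoms that is not $(L\cup N)$-consistent, $L'$ contains the clause
$$\bigvee_{A\in K}\neg A\ \vee\bigvee_{A\in G\setminus K}A\quad\text{if }F\subseteq K\subseteq G,\qquad\qquad \bigvee_{A\in K}\neg A\ \vee\bigvee_{A\text{ shared},\ A\notin K}A\quad\text{otherwise.}$$
A clause of the second kind excludes only $K$. A clause of the first kind excludes the sets $J$ with $J\cap G=K$. None of these is $(L\cup N)$-consistent, since it would be a witness. So $L'$ and $L\cup N$ have the same consistent interpretations.

Clauses of the first kind do not mention $U$. Each clause of the second kind has a negative literal from $U$ or a positive literal from $F$. By (A4) and (A3), $\neg.U\subseteq\sigma(L',\Pi)=\sigma(L\cup N,\Pi)$. ∎

**Lemma 3.** *$WFS$ can be computed over $L$ in polynomial time with oracles for $\mathrm{Cons}(L)$ and $\mathrm{Gap}(L)$.*

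*Proof.* Let $KB=(L\cup N,\Pi)$. The iteration has at most $2|HB|$ proper steps, so it suffices to compute $W_{KB}(I)$ for $I=I_k$. With $\mathrm{Cons}$ we can test whether $Ext(I)$ is empty, and whether an atom lies in all or in none of its members. As $\Pi$ is atomic, this gives $T_{KB}(I)$ and $Z_{KB}(I)$.

It remains to compute $U^*=U_{KB}(I)$ when $Ext(I)\neq\emptyset$. Start with $U=HB\setminus I^+$, which contains $U^*$ by Lemma 1. We shrink $U$ while keeping $U^*\subseteq U$.

Let $F$ be the set of shared atoms in $I^+$ and $G$ the set of shared atoms outside $U$. Add the negative shared literals of $I$ to the constraints. Condition (a) fails for $U$ exactly when this instance of $\mathrm{Gap}$ is positive.

*The instance is positive.* Go through the atoms $A\in G\setminus F$. Add the constraint $\neg A$ if the instance stays positive, and otherwise put $A$ into $F$. Afterwards every witness meets $G$ in exactly $F$, so $F$ is not $L$-consistent.

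Next use $\mathrm{Cons}$ to make the shared atoms of $U$ false one by one, whenever possible. This yields a minimal $L$-consistent $J\supseteq F$ that satisfies the constraints. It meets $U$, since $J\ne F$. Together with the ordinary atoms of $I^+$, it belongs to $Ext(I)$. By Lemma 1, $J\setminus U^*$ is $L$-consistent. It also contains $F$, so minimality gives $J\cap U^*=\emptyset$. Replace $U$ by $U\setminus J$.

*The instance is negative.* Now (a) holds. A rule $r$ is then blocked iff $pos(r)$ meets $U\cup Z_{KB}(I)$ or some atom of $neg(r)$ lies in every member of $Ext(I)$. If a rule with head in $U$ is not blocked, it is not blocked for $U^*\subseteq U$ either. Remove its head from $U$.

Repeat with the new $U$ until neither case removes an atom. Then $U$ is unfounded, so $U=U^*$. ∎

**Theorem 2.** *On atomic programs, $WFS$ is admissible. For all $L$ and $\Omega$, computing $WFS$ over $L$ is equivalent to solving $\mathrm{Cons}(L)$ and $\mathrm{Gap}(L)$, and it reduces to computing any admissible semantics over $L$.*

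*Proof.* Theorem 1 gives (A1). The facts lie in $I_1$, which gives (A2). For atomic programs, Definitions 2 and 3 depend only on which interpretations are $L$-consistent, which gives (A3).

For (A4), let $J\in Ext(I_1)$. A clause without a positive literal from $U$ stays true in $J\setminus U$. Any other clause is true there through its negative literal from $U$ or its fact. So $U$ is unfounded relative to $I_1$.

Lemmas 2 and 3 give the remaining claims. ∎

Some restriction on bodies is needed if the cost is to reflect $L$. Even for $L=\emptyset$, a rule $p\leftarrow not\ \varphi$, with $\varphi$ a Boolean formula over undefined shared atoms, tests whether $\varphi$ is unsatisfiable.

## 5 Tractable Theories

From now on $L$ is satisfiable and constant-free, and $\Omega$ has no nullary predicates.

A *structure* $M$ is a finite set of constants together with a set of shared atoms over them. It is *consistent* if it is $L$-consistent. Its *restriction* $M[X]$ keeps the constants in $X$ and the atoms over $X$. We call $M$ *repairable* if adding atoms over its constants can make it consistent. This holds iff $L\cup M$ is satisfiable, with $M$ read as a set of facts. Consistency and repairability are preserved by renaming and by restriction.

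**Definition 5.** Relative to $\Omega$, the theory $L$ is

- *additive* if disjoint unions of consistent structures are consistent;
- *Horn* if the intersection of two consistent structures over the same constants is consistent;
- *separable* if, for some $k$, every repairable inconsistent structure has an inconsistent restriction with at most $k$ constants.

A *Datalog presentation* of $L$ is a finite set $\Delta$ of function-free definite rules over $\Omega$ such that a structure is consistent iff it is closed under $\Delta$ and repairable. Variables range over all constants, and bodies may contain inequalities.

A theory whose models are closed under disjoint unions is additive. Examples are $\mathcal{SHIQ}$ TBoxes and sets of existential rules with connected bodies.

Repairability survives the deletion of atoms, so it amounts to a possibly infinite set of constraints. A Datalog presentation thus splits $L$ into finitely many rules and a set of constraints. The rules have no existential variables and no open predicates.

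**Lemma 4.** *$L$ has a Datalog presentation iff it is Horn and separable.*

*Proof.* Let $\Delta$ be a presentation. Closure under $\Delta$ and repairability both pass to intersections, so $L$ is Horn. A repairable inconsistent structure violates an instance of a rule of $\Delta$. Its restriction to the constants of that instance is inconsistent, so $L$ is separable.

Conversely, let $k$ witness separability. Up to renaming, there are finitely many repairable inconsistent structures $M$ with at most $k$ constants. Each has a least consistent superset $M^*$, since $L$ is Horn. Choose $H\in M^*\setminus M$ and put $H\leftarrow M$ into $\Delta$, replacing the constants of $M$ by pairwise unequal variables.

If a consistent structure contains a copy of $M$, its restriction to that copy is consistent and so contains the copy of $M^*$. Hence consistent structures are closed under $\Delta$. A repairable inconsistent structure has a restriction isomorphic to some $M$, and it violates the corresponding rule. ∎

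**Lemma 5.** *If $L$ is separable, $\mathrm{Gap}(L)$ reduces to $\mathrm{Cons}(L)$. If $L$ has a Datalog presentation, $\mathrm{Cons}(L)$ reduces to testing repairability.*

*Proof.* For consistent $J$, the structure $J\cap G$ is repairable. So it is inconsistent iff $J[X]\cap G$ is inconsistent for some $X$ with $|X|\le k$. Enumerate all such $X$ and all structures $K$ on $X$ for which $K\cap G$ is inconsistent. For each, one call to $\mathrm{Cons}$ tells whether some consistent $J\supseteq F$ satisfies $N$ and has $J[X]=K$.

For the second claim, let $M$ be the closure of $I^+$ under $\Delta$. Every consistent superset of $I^+$ contains $M$. So $L\cup N\cup I$ is satisfiable iff $M$ avoids $I^-$, satisfies $N$ and is repairable. ∎

We now show that both conditions of Lemma 4 are needed.

**Lemma 6.** *If $L$ is additive and not Horn, then $\mathrm{Cons}(L)$ is NP-hard.*

*Proof.* Take consistent $J_0,J_1$ whose intersection $F$ is inconsistent. By shrinking them, we may assume that both are minimal consistent supersets of $F$. Pick $A_\varepsilon\in J_\varepsilon\setminus F$ for $\varepsilon=0,1$.

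Given a 3-CNF formula, take one disjoint copy of the constants for each variable. Let $I$ assert all copies of $F$ and deny every shared atom outside the copies of $J_0\cup J_1$. Within each copy, add the constraints $\neg(A\wedge A')$ for $A\in J_0\setminus F$ and $A'\in J_1\setminus F$.

By minimality, any solution restricts on each copy to $J_0$ or to $J_1$. By additivity, every combination of these choices is a solution. So solutions correspond to truth assignments, with $A_\varepsilon$ marking the value $\varepsilon$. For each clause, add the constraint that forbids the markers of its falsifying values. The instance is now positive iff the formula is satisfiable. ∎

For $k\geq2$, a *$k$-obstruction* is a repairable inconsistent structure whose constants are partitioned into $k$ nonempty blocks, such that deleting any one block leaves a consistent structure. A *link* is an atom that mentions at least two distinct constants.

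**Lemma 7.** *Let $L$ be additive. Suppose that $L$ is Horn, or that deleting links preserves consistency. From a $k$-obstruction and a graph $\Gamma$, one can construct in polynomial time an instance of $\mathrm{Gap}(L)$ that is positive iff $\Gamma$ has a $k$-clique. Each of its constraints consists of at most two links.*

*Proof.* Let $M$ be the obstruction, with constants $X=X_1\cup\dots\cup X_k$, and let $V\neq\emptyset$ be the vertex set of $\Gamma$. Use the constants $X\times V$, with projection $\pi$ onto $X$. Let $G$ consist of the atoms $A$ such that $\pi$ is injective on the constants of $A$ and $\pi(A)\in M$. Let $F$ consist of the atoms of $G$ that are not links.

Constants $(x,v)$ and $(y,w)$, with $x\in X_i$ and $y\in X_j$, *clash* if

- $i=j$ and $v\neq w$, or
- $i\ne j$ and $v,w$ are equal or nonadjacent.

Let $N$ contain $\neg(A\wedge A')$ for all links $A,A'\in G$, possibly equal, such that a constant of $A$ clashes with a constant of $A'$.

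If $\pi$ is injective on $Y$, then $G[Y]$ is a copy of $M[\pi(Y)]$. In particular each $F[\{c\}]=G[\{c\}]$ is consistent, since $k\ge2$. Additivity therefore gives:

$(\ast)$ If $K\supseteq F[Y]$ is a consistent structure on $Y$, then $K\cup F$ is a consistent structure on $X\times V$.

Let $v_1,\dots,v_k$ be a clique and $Y=\bigcup_iX_i\times\{v_i\}$. Then $G[Y]$ is a copy of $M$, so it has a consistent superset $K$ on $Y$. By $(\ast)$, $J=K\cup F$ is consistent. It satisfies $N$, because its links lie within $Y$, where nothing clashes. Since $(J\cap G)[Y]=G[Y]$ is inconsistent, $J$ is a witness.

Now suppose that there is no $k$-clique, and let $J\supseteq F$ be consistent and satisfy $N$. Let $Y$ be the set of constants that occur in links of $J\cap G$. No two of them clash. So $\pi$ is injective on $Y$, and $\pi(Y)$ misses a block, as otherwise $Y$ would yield a $k$-clique. Hence $G[Y]$ is consistent, and by $(\ast)$ so is $K=G[Y]\cup F$. We have
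$$F\subseteq J\cap G\subseteq K\subseteq G .$$
Thus $J\cap G$ equals $J\cap K$, and it arises from $K$ by deleting links. Under either hypothesis it is consistent, so $J$ is not a witness. ∎

**Theorem 3.** *Let $L$ be satisfiable, constant-free and additive relative to $\Omega$, where $\Omega$ has no nullary predicates. If $\mathrm{FPT}\neq\mathrm W[1]$, the following are equivalent.*

1. *Some admissible semantics is computable over $L$ in polynomial time.*
2. *$WFS$ is computable over $L$ in polynomial time.*
3. *$L$ has a Datalog presentation, and satisfiability of $L\cup M$, for finite sets $M$ of shared facts, is decidable in polynomial time.*

*The implications $3\Rightarrow2\Rightarrow1$ need neither additivity nor the complexity assumption.*

*Proof.* These two implications follow from Lemmas 4 and 5 and Theorem 2.

Assume 1. By Lemma 2, $\mathrm{Cons}(L)$ and $\mathrm{Gap}(L)$ are in P. In particular, so is satisfiability of facts. Since $\mathrm{FPT}\ne\mathrm W[1]$ implies $\mathrm P\ne\mathrm{NP}$, Lemma 6 shows that $L$ is Horn.

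Suppose that $L$ is not separable, and let $k\ge2$. Some repairable inconsistent structure has no inconsistent restriction with at most $k$ constants. Take a minimal inconsistent restriction of it. Any partition of its constants into $k$ nonempty blocks makes it a $k$-obstruction.

As $\mathrm{Cons}(L)$ is decidable, exhaustive search finds a $k$-obstruction in time depending only on $k$. Lemma 7 then decides $k$-clique in time $f(k)\,|\Gamma|^{O(1)}$ for a computable $f$. This is impossible, since the clique problem is $\mathrm W[1]$-complete. So $L$ is separable, and Lemma 4 gives a Datalog presentation. ∎

The constraints need not be supplied as ground formulas. All lower bounds in this paper use constraints with at most three atoms. For each list $R_1,\dots,R_m$ of at most three shared predicates, take a new shared predicate $Ex$ and add the axiom
$$\forall\bar x_1\dots\bar x_m\ \neg\big(Ex(\bar x_1,\dots,\bar x_m)\wedge R_1(\bar x_1)\wedge\dots\wedge R_m(\bar x_m)\big).$$
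Each ground constraint then becomes an $Ex$-fact, which in an instance of $\mathrm{Gap}$ is added to both $F$ and $G$. So the lower bounds also hold over this fixed extension of $L$, with rules as the only input.

## 6 A Trichotomy for Description Logics

Let $L$ be a satisfiable $\mathcal{ALCI}$ TBox, that is, a finite set of inclusions between concepts built from concept names with $\neg$, $\sqcap$, $\exists r$ and $\exists r^-$. Let $\Omega$ be a finite set of concept and role names. We describe $\mathrm{Cons}(L)$ and $\mathrm{Gap}(L)$ by two constraint satisfaction problems.

For a finite relational structure $\mathbb D$, $\mathrm{CSP}(\mathbb D)$ asks whether an *instance* $\mathbb X$ has a homomorphism to $\mathbb D$, written $\mathbb X\to\mathbb D$. A *core* of $\mathbb D$ is a smallest retract. All its endomorphisms are automorphisms.

A *polymorphism* is a homomorphism $w:\mathbb D^n\to\mathbb D$. It is *idempotent* if $w(x,\dots,x)=x$. It is a *WNU* (weak near-unanimity operation) if $n\ge3$ and
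$$w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y).$$
We say that $\mathbb D$ has *finite duality* if there is a finite set of instances such that $\mathbb X\not\to\mathbb D$ iff one of them maps to $\mathbb X$. An instance is *critical* if it does not map to $\mathbb D$ but all its proper substructures do. Critical instances are connected.

We use three published results.

- **(F1)** $\mathrm{CSP}(\mathbb D)$ is in P if $\mathbb D$ has a WNU, and is NP-complete otherwise (Bulatov 2017; Zhuk 2020).
- **(F2)** $\mathbb D$ has no WNU iff its core has disjoint nonempty subsets $C_0,C_1$ such that $R=(C_0\cup C_1)^3\setminus(C_0^3\cup C_1^3)$ is preserved by all idempotent polymorphisms of the core (see Zhuk 2021, Lemmas 4.5, 4.8 and 4.10, and Section 5.2). It suffices to inspect arity $|R|$, so the condition is decidable.
- **(F3)** $\mathbb D$ has finite duality iff its critical instances have bounded diameter, and this is decidable (Larose et al. 2007, Theorems 2.5 and 6.1).

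Let $cl$ consist of the subconcepts of $L$ and the concept names in $\Omega$. A *type* is the set of members of $cl$ that hold at some element of a model of $L$. The set $Tp$ of types is finite and computable. Put $lab(t)=t\cap\Omega$. For a role name $r\in\Omega$, let $R_r$ consist of the pairs $(t,t')$ of types such that

- $D\in t'$ implies $\exists r.D\in t$ whenever $\exists r.D\in cl$, and
- $D\in t$ implies $\exists r^-.D\in t'$ whenever $\exists r^-.D\in cl$.

A structure $M$ is consistent iff it has a *typing*: a map $h$ from its constants to $Tp$ with $lab(h(c))=\{A\mid A(c)\in M\}$, and with $(h(c),h(d))\in R_r$ whenever $r(c,d)\in M$. This is standard. A model gives a typing directly. Conversely, take disjoint tree-shaped models whose roots $c$ have the types $h(c)$, and add the role atoms of $M$. By induction on $cl$, no element changes its type.

Consequently $L$ is additive, and deleting role atoms preserves consistency.

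**Definition 6.** The structure $\mathbb A$ has domain $Tp$. Its relations are the $R_r$ and, for each concept name $A\in\Omega$, the sets $\{t\mid A\in t\}$ and $\{t\mid A\notin t\}$.

A *sort* is a pair $(t,\lambda)$ with $t\in Tp$ and $\lambda\subseteq lab(t)$. The structure $\mathbb B$ has domain $\{(t,u)\in Tp^2\mid lab(u)\subseteq lab(t)\}$, where $(t,u)$ has sort $(t,lab(u))$. It has the following relations.

- For each sort $s$, a unary relation holds of the elements of sort $s$.
- For each role name $r\in\Omega$ and all sorts $s=(t,\lambda)$, $s'=(t',\lambda')$ with $(t,t')\in R_r$, a relation $r_{s,s'}$ joins $(t,u)$ of sort $s$ to $(t',u')$ of sort $s'$ iff $(u,u')\in R_r$.

$\mathrm{CSP}(\mathbb A)$ is the satisfiability problem for $L$ with shared concept literals and role atoms. An element $(t,u)$ of $\mathbb B$ describes one constant before and after some atoms are made false.

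An instance $\mathbb X$ of $\mathrm{CSP}(\mathbb B)$ is *sorted* if every element has exactly one sort and every $r_{s,s'}$-edge runs from sort $s$ to sort $s'$. Let $M_{\mathbb X}$ contain $A(c)$ whenever $c$ has sort $(t,\lambda)$ with $A\in\lambda$, and $r(c,d)$ for every $r_{s,s'}$-edge $(c,d)$. This translation commutes with restriction.

**Lemma 8.** *The repairable structures are exactly the $M_{\mathbb X}$ with $\mathbb X$ sorted. Each can be repaired by adding concept atoms only. Moreover, $M_{\mathbb X}$ is consistent iff $\mathbb X\to\mathbb B$.*

*Proof.* If each $c$ has sort $(t_c,\lambda_c)$, then $c\mapsto t_c$ is a typing of an extension of $M_{\mathbb X}$ by concept atoms. Conversely, if $h$ is a typing of a superset of $M$, give $c$ the sort $(h(c),\{A\mid A(c)\in M\})$ and turn the role atoms of $M$ into edges. Finally, $c\mapsto(t_c,u_c)$ is a homomorphism to $\mathbb B$ iff $c\mapsto u_c$ is a typing of $M_{\mathbb X}$. ∎

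The next proof uses the pinch construction of Larose et al. (2007).

**Lemma 9.** *If $\mathbb B$ has finite duality, then $L$ is separable. Otherwise a $k$-obstruction can be computed in time polynomial in $k$, for every $k\geq2$.*

*Proof.* Under finite duality, an instance that does not map to $\mathbb B$ has a restriction of bounded size that does not map to $\mathbb B$. Lemma 8 gives separability.

Otherwise let $n=k-1$. Take all triples $(i,a,b)$, where $0\le i\le n$ and $a,b$ are elements of $\mathbb B$ of the same sort. Give the triple that sort, and call $i$ its *level*. Let a binary relation join $(i,a,b)$ to $(j,a',b')$ iff $|i-j|\le1$ and it joins $a$ to $a'$ and $b$ to $b'$ in $\mathbb B$. Then identify the triples of level $0$ that have the same $a$, and the triples of level $n$ that have the same $b$. The result $\mathbb P$ is a sorted instance of size $O(k)$.

After deleting any level, we obtain a homomorphism to $\mathbb B$ by sending lower triples to $a$ and higher triples to $b$. It remains to show $\mathbb P\not\to\mathbb B$. Then, by Lemma 8, $M_{\mathbb P}$ is a $k$-obstruction with the levels as blocks.

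By (F3), some critical instance $\mathbb O$ has elements $u,v$ at distance at least $n+2$. Choose homomorphisms $f:\mathbb O-v\to\mathbb B$ and $g:\mathbb O-u\to\mathbb B$. Map an element $w$ at distance $d$ from $u$ to
$$\begin{cases}(0,f(w),f(w))&\text{if }d\le1,\\ (d-1,f(w),g(w))&\text{if }2\le d\le n,\\ (n,g(w),g(w))&\text{if }d\ge n+1.\end{cases}$$
On the ends of an edge that avoids $u$ and $v$, the maps $f$ and $g$ give equal sorts. Every $w$ in the middle case lies on such an edge, so the map is well defined. It preserves the unary relations.

By the identifications, each end $w$ of an edge avoiding $u$ and $v$ is sent to the class of $(i,f(w),g(w))$ for its level $i$. The two levels differ by at most one, so the edge is preserved. Edges at $u$ are sent into level $0$ and are preserved because of $f$. Edges at $v$ are sent into level $n$ and are preserved because of $g$. Thus $\mathbb O\to\mathbb P$, and hence $\mathbb P\not\to\mathbb B$. ∎

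**Lemma 10.** *If $\mathbb B$ has no WNU, then $\mathrm{Gap}(L)$ is $\Sigma_2^p$-hard, even when each constraint consists of two role atoms.*

*Proof.* Let $\mathbb C$ be a core of $\mathbb B$, with domain $C$. An instance containing $\mathbb C$ maps to $\mathbb B$ iff it has a homomorphism to $\mathbb C$ that fixes $C$ pointwise. Take $C_0,C_1,R$ from (F2), and pick $c_\varepsilon\in C_\varepsilon$.

*The gadget.* List the $m$ triples of $R$ as the rows of a matrix. Its columns $e_1,e_2,e_3$ are distinct elements of $C^m$ outside the diagonal. Identify $\mathbb C$ with the diagonal of $\mathbb C^m$. The homomorphisms $\mathbb C^m\to\mathbb C$ that fix $C$ are the idempotent $m$-ary polymorphisms. They send $(e_1,e_2,e_3)$ into $R$, and the projections attain every triple of $R$.

An element of $\mathbb C^m$ whose coordinates have different sorts lies in no relation, so it can be mapped anywhere. The column $e_1$ is not such an element, because $(c_1,c_0,c_0)\in R$ and $(c_0,c_0,c_0)\notin R$. Hence all of $C_0\cup C_1$ has one sort $s$. Deleting the elements of mixed sort leaves a sorted instance $\mathbb H$.

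To *attach $R(z_1,z_2,z_3)$* to a sorted instance containing $\mathbb C$, where the $z_j$ have sort $s$, add a copy of $\mathbb H$. Identify its diagonal with $\mathbb C$ and each $e_j$ with $z_j$. The result is sorted. A homomorphism to $\mathbb C$ that fixes $C$ extends to the copy iff it sends $(z_1,z_2,z_3)$ into $R$.

*The source problem.* Let $\varphi(\bar x,\bar y)$ be a conjunction of ternary not-all-equal conditions on Boolean variables and the constants $0,1$. It is $\Sigma_2^p$-hard to decide whether some assignment $\alpha$ to $\bar x$ makes $\varphi(\alpha,\bar y)$ unsatisfiable. Indeed, this is well known for 3-CNF formulas, and these translate with extra variables in $\bar y$. The condition $\mathrm{NAE}(p,p,p')$ expresses $p'=\neg p$, and $p\vee q\vee r$ is equivalent to $\exists w\,(\mathrm{NAE}(p,q,w)\wedge\mathrm{NAE}(\neg w,r,0))$.

*The reduction.* Let $\mathbb X_0$ consist of $\mathbb C$ and one element of sort $s$ for each variable, with $R$ attached for each condition of $\varphi$. The constant $\varepsilon$ is represented by $c_\varepsilon$. Obtain $\mathbb X$ by also attaching, for every variable $x_i$ of $\bar x$ and every $\varepsilon\in\{0,1\}$, a copy $\mathbb H_{i,\varepsilon}$ for $R(x_i,c_{1-\varepsilon},c_{1-\varepsilon})$. This copy expresses $x_i\in C_\varepsilon$.

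Let $O_{i,\varepsilon}$ be the set of role atoms that come from edges of $\mathbb H_{i,\varepsilon}$ not already in $\mathbb X_0$. An edge of $\mathbb H_{i,\varepsilon}$ with both ends in $C$ is an edge of $\mathbb C$, because this copy maps to $\mathbb C$ with $C$ fixed. So the sets $O_{i,\varepsilon}$ for different $i$ are disjoint. Put
$$G=M_{\mathbb X},\qquad F=G\setminus\bigcup_{i,\varepsilon}O_{i,\varepsilon},\qquad S_\alpha=F\cup\bigcup_iO_{i,\alpha(x_i)} .$$
Let $N$ contain $\neg(A\wedge A')$ for all $i$, all $A\in O_{i,0}\setminus O_{i,1}$ and all $A'\in O_{i,1}\setminus O_{i,0}$.

The structure $S_\alpha$ satisfies $N$. It corresponds to $\mathbb X_0$ with the copies $\mathbb H_{i,\alpha(x_i)}$ attached, plus elements without edges whose sorts are nonempty in $\mathbb C$. By Lemma 8, $S_\alpha$ is consistent iff $\varphi(\alpha,\bar y)$ is satisfiable.

If $S_\alpha$ is inconsistent, repair it with concept atoms to obtain $J$. Then $J$ satisfies $N$ and $J\cap G=S_\alpha$, so $J$ is a witness. Conversely, let $J$ be a witness. As $J\cap G$ contains $F$ and satisfies $N$, it arises from some $S_\alpha$ by deleting role atoms. That $S_\alpha$ must be inconsistent. ∎

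**Theorem 4.** *Let $L$ be a satisfiable $\mathcal{ALCI}$ TBox and $\Omega$ a finite set of concept and role names. For atomic rule bases with constraints, one of the following cases applies, and it is decidable which.*

1. *$\mathbb A$ and $\mathbb B$ have WNUs, $\mathbb B$ has finite duality, and $L$ is Horn relative to $\Omega$. Then $WFS$ is computable over $L$ in polynomial time.*
2. *$\mathbb B$ has a WNU, but case 1 fails. Then every admissible semantics is NP-hard over $L$, and $WFS$ is computable in polynomial time with an NP oracle.*
3. *$\mathbb B$ has no WNU. Then every admissible semantics is $\Sigma_2^p$-hard over $L$, and $WFS$ is computable in polynomial time with a $\Sigma_2^p$ oracle.*

*If constraints with more than one atom may contain only role atoms, the same holds with the Horn condition dropped from case 1.*

*Proof.* By Theorem 2 it suffices to classify $\mathrm{Cons}(L)$ and $\mathrm{Gap}(L)$. Guessing $J$ with a typing shows that $\mathrm{Cons}(L)\in\mathrm{NP}$ and $\mathrm{Gap}(L)\in\Sigma_2^p$. With Lemma 10, this settles case 3.

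If $\mathbb B$ has a WNU, the guessed typing turns $J\cap G$ into a sorted instance, which is decided in polynomial time by (F1). So $\mathrm{Gap}(L)\in\mathrm{NP}$. In case 2, NP-hardness comes from one of three sources.

- If $\mathbb A$ has no WNU, use (F1), since $\mathrm{CSP}(\mathbb A)$ is a special case of $\mathrm{Cons}(L)$.
- If $\mathbb B$ lacks finite duality, Lemmas 9 and 7 reduce the clique problem to $\mathrm{Gap}(L)$.
- If $L$ is not Horn, use Lemma 6.

In case 1, $L$ has a Datalog presentation by Lemmas 9 and 4. Repairability is a special case of $\mathrm{CSP}(\mathbb A)$, which is in P. Lemma 5 then puts both problems in P.

For decidability, (F2) and (F3) leave only the Horn property. Let $M$ have the constants $Tp^2$. Put $A((t,t'))$ into $M$ iff $A\in lab(t)\cap lab(t')$, and $r((t,t'),(u,u'))$ iff $(t,u),(t',u')\in R_r$. Then $M$ is the intersection of two structures typed by the two projections. So $M$ is consistent if $L$ is Horn. Conversely, let $g$ be a typing of $M$, and let $h_1,h_2$ be typings of structures $M_1,M_2$ over the same constants. Then $c\mapsto g(h_1(c),h_2(c))$ is a typing of $M_1\cap M_2$. Hence $L$ is Horn iff $M$ is consistent, which is decidable.

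Finally, suppose that constraints with more than one atom contain only role atoms. The reductions in Lemmas 2 and 3 and in the first part of Lemma 5 add only one-atom constraints. Lemmas 7 and 10 constrain only role atoms. All of these therefore still apply. Moreover, $\mathrm{Cons}(L)$ now reduces to $\mathrm{CSP}(\mathbb A)$ without the Horn property. Treat one-atom constraints as literals of $I$, make all role atoms outside $I^+$ false, and check the conditions on role atoms directly. What remains is an instance of $\mathrm{CSP}(\mathbb A)$. ∎

**Example 3.** Take the TBox of the introduction. If all predicates are shared, it is its own Datalog presentation and every structure is repairable, so $WFS$ is tractable. Now leave $AtRisk$ open, and consider a $uses$-path from a public constant to a vulnerable one, with no $Alert$ atom. It is repairable and inconsistent, and all its proper restrictions are consistent. So $L$ is not separable. By Lemma 9 and Theorem 4, every admissible semantics is NP-hard.

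**Example 4.** Let $L$ consist of $\top\sqsubseteq D_1\sqcup D_2\sqcup D_3$ and $D_i\sqcap\exists r.D_i\sqsubseteq H$ for $i=1,2,3$, with $\Omega=\{r,H\}$. Every structure is repairable, and a structure without $H$-atoms is consistent iff its graph is 3-colourable. By Lemma 8, $\mathrm{CSP}(\mathbb B)$ is NP-hard. So case 3 applies unless $\mathrm P=\mathrm{NP}$, although every set of facts is satisfiable with $L$.

## 7 Related Work

The framework and the division of the operator into $T$, $U$ and $Z$ are due to Bi et al. (2014a). Later work recast FOL-programs in approximation fixpoint theory (Bi et al. 2014b; Liu et al. 2016). Tractable well-founded semantics are known for dl-programs (Eiter et al. 2011), for restricted tight integrations (Lukasiewicz 2010), and for hybrid MKNF (Knorr et al. 2011). These results give sufficient conditions for particular definitions. Our lower bounds do not conflict with them, since they concern only admissible semantics for FOL-programs. For instance, iterating $T_{KB}$ and $Z_{KB}$ alone gives up (A4) and needs only $\mathrm{Cons}(L)$.

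The closest hardness result is for hybrid MKNF. Ji et al. (2017) define unfounded sets that take consistency with the ontology into account. Killen and You (2021) extend them to disjunctive rules, show that greatest unfounded sets exist but are coNP-hard to compute, and give conditions for polynomial-time computation. Our results classify individual theories and apply to every admissible semantics. Testing unfoundedness by making the atoms of $U$ false is familiar from programs with aggregates (Faber 2005; Alviano et al. 2011).

Classification by ontology, and its connection with constraint satisfaction through types, were developed for query answering (Bienvenu et al. 2014; Lutz and Wolter 2017; Lutz et al. 2019; Hernich et al. 2020). The structure $\mathbb A$ comes from that work, and Lemma 6 adapts its argument that disjunction causes hardness. Example 3 shows that the well-founded classification differs, since query answering is tractable for that TBox.

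The structure $\mathbb B$ is a lifted language in the sense of Kolmogorov et al. (2015); see also Guzmán-Pro and Martin (2025). Using $\mathrm{FPT}\neq\mathrm W[1]$ to characterize polynomial time follows Grohe (2007).

## 8 Conclusion and Future Directions

We have defined a well-founded semantics that is sound for all FOL-programs. On atomic programs with constraints, no admissible semantics is cheaper, up to polynomial-time reductions. For additive constant-free theories, and assuming $\mathrm{FPT}\ne\mathrm W[1]$, it is tractable exactly when the theory has a Datalog presentation over the shared predicates and satisfiability of facts is tractable. For $\mathcal{ALCI}$, its complexity is determined by a decidable trichotomy.

Three questions remain open here. The first is whether the trichotomy extends to the guarded fragment, where the finite structures $\mathbb A$ and $\mathbb B$ are no longer available. The second is how the classification changes when rule bodies may use a fixed set of non-atomic formulas. The third is whether the same approach yields a cheapest admissible semantics for hybrid MKNF.
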